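\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ve{\varepsilon}

\title{What a calcium chelator reveals about the channel--sensor distance: influx-independent bounds in a first-passage model of vesicle fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance between calcium channels and the sensor for vesicle fusion is usually inferred from the inhibition of release by a calcium chelator. The inference rests on a steady-state formula, or on simulations with an assumed influx. We give it a rigorous basis in a transient, stochastic, many-ion model. Ions enter a half-space as a Poisson stream with an arbitrary, possibly random, time course. They react with linear buffers and bind reversibly and independently to a hemispherical sensor, which triggers fusion when $n$ ions are bound at once. We prove that, whatever the fixed and mobile buffers, a chelator inhibits release no more than multiplying the calcium current by an explicit factor $\theta$, essentially the steady-state attenuation at the farthest channel. If the buffers are immobile and chelation is irreversible, it inhibits release at least as much as multiplying the current by a second explicit factor $\eta$. Neither factor depends on $n$ or on the influx. The first is optimal up to an explicit correction (below $2\%$ for reference parameters), and the second is the best possible in terms of the parameters it contains. Saturable and cooperative sensors obey the same bounds up to a constant that depends only on the sensor. The proofs rest on a comparison principle that turns inequalities between single-ion occupancy probabilities into inequalities between fusion times.
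\end{abstract}

\section*{Introduction}

Neurotransmitter release begins when calcium ions, admitted by voltage-gated channels during an action potential, reach a sensor protein on a synaptic vesicle. Several ions must be bound at the same moment for the vesicle to fuse. The coupling distance between the channels and the sensor, typically tens of nanometers, therefore shapes both the strength and the speed of a synapse \cite{eggermann}. As this distance is hard to observe directly, it is usually inferred by loading the terminal with a chelator such as EGTA or BAPTA. The chelator intercepts ions on their way to the sensor, so that a stronger inhibition of release indicates a longer distance.

Turning an inhibition into a distance requires a theory. In the linearized buffer approximation \cite{naraghi}, a chelator that captures free ions at rate $\kappa$ attenuates the steady-state concentration at distance $d$ by about $e^{-d/\lambda}$, where $\lambda=\sqrt{D_0/\kappa}$ and $D_0$ is the diffusion coefficient of calcium. This attenuation is then converted into an inhibition through the dependence of release on calcium \cite{bucurenciu,arai}. However, an action potential produces no steady state. Simulations by Nakamura, Reva and DiGregorio showed that the inferred distance depends strongly on the duration and amplitude of the influx \cite{nakamura}. Since a simulation tests one influx, one set of buffers and one sensor at a time, it cannot tell which conclusions survive when these are unknown.

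A stochastic framework for this question was introduced by Reva, DiGregorio and Grebenkov \cite{reva}, who computed the probability that a single buffered ion occupies a reversibly binding sensor. They used occupancy as a proxy for fusion, and left open the study of the first time $T_n$ at which $n$ ions are bound together. This is the problem of ``impatient particles'' \cite{grebenkov17}. The law of $T_n$ is known when every particle in the system has to bind \cite{gk1}. For smaller thresholds, Lawley and Madrid obtained a birth--death approximation and bounds based on exponential binding times \cite{lawley}, and Grebenkov and Kumar obtained a renewal approximation for uniformly distributed particles \cite{gk2}. Neither approach is designed for a transient influx next to the sensor. In that setting a chelator does more than rescale the calcium transient: it also shortens it, advances its peak and suppresses rebinding.

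Here we bound the effect of a chelator on $T_n$ itself, for every threshold and every time course of a Poisson influx, in the half-space version of the model of Ref.~\cite{reva}. We show that the steady-state attenuation, corrected for the size of the sensor, is a rigorous limit on the inhibition for arbitrary linear buffers. As a consequence, the classical estimate of the coupling distance never exceeds the distance to the farthest channel by more than the diameter of the sensor. For immobile buffers we also prove an opposite bound, and we determine how sharp both bounds are. Finally, we extend them, with a sensor-dependent constant, to saturable and cooperative sensors. To our knowledge, no influx-independent bounds of this kind have been proved before.

\section*{Results}

\subsection*{First-passage model of vesicle fusion}

We use the model of Ref.~\cite{reva}, detailed in Methods. A hemispherical sensor of radius $\rho$ sits on a reflecting plane. It has the dimensionless reactivity $\mu=k_{\rm on}/(4\pi\rho D_0N_A)>0$ and the unbinding rate $k=k_{\rm off}>0$. Until the last subsection of the Results, it binds ions independently of each other. Finitely many linear buffers have capture rates $k_{0i}$, release rates $k_{i0}>0$ and diffusion coefficients $D_i\ge0$. We write $b=\sum_i k_{0i}$.

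Finitely many channels lie at distances $d_c\in[d_-,d_+]$ from the surface of the sensor, with $d_->0$. Channel $c$ injects ions as a Poisson process whose intensity $J_c$ is a finite measure on $[0,\infty)$. The influx $J=(J_c)$ may be random, which describes stochastic gating, and is not almost surely zero. The influx $xJ$ has the same gating and a unitary current multiplied by $x$. The quantities of interest are
\[
F(J;t)=\P\{T_n\le t\},\qquad F(J)=\P\{T_n<\infty\},
\]
the latter being the release probability. Given $J$, the mean number of bound ions is
\[
u=\sum_c J_c*P_{d_c},
\]
where $P_d(t)$ is the single-ion occupancy probability, denoted $P(t,\rho+d)$ in Ref.~\cite{reva}. We write $\psi$ for the density of the time from an unbinding to the next binding of the same ion. Its integral is less than one if the ion can escape.

\subsection*{The occupancy probability controls the fusion time}

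Our first result holds in the half-space as well as in the bounded bouton of Ref.~\cite{reva}, with any linear buffers.

\begin{theorem}\label{th:comp}
Consider two systems with deterministic influxes, unbinding rates $k,k'$, rebinding densities $\psi,\psi'$ and mean occupancies $u,u'$. Suppose that $k'\ge k$ and $k'\psi'\le k\psi$. If
\[
u\le \nu*u'\quad\text{on }[0,t]
\]
for some probability measure $\nu$ on $[0,\infty)$, then $\P\{T_n\le t\}\le\P\{T_n'\le t\}$ for every $n\ge1$.
\end{theorem}

Thus lowering or smoothing the mean occupancy never favors fusion. Nor does rebinding, when the mean occupancy is held fixed. For instance, among all influxes through one channel with a given mean number of ions, an instantaneous influx at time zero maximizes $F(J;t)$ for every $t$.

The theorem also brackets the law of $T_n$ by a system of $n$ linear differential equations. Let $a(s)$ be the mean rate of first bindings. Let $B_t[a]$ be the probability that a birth--death chain started at $0$, with birth rate $a(s)$ and death rate $jk$ in state $j$, reaches $n$ by time $t$. Then
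\begin{equation}\label{eq:BD}
B_t[a]\le \P\{T_n\le t\}\le B_t\Big[\frac{a}{1-\int_0^t\psi}\Big].
\end{equation}
In the half-space, the factor multiplying $a$ is at most $1+\mu$, which is $1.08$ for the parameters of Ref.~\cite{reva}. No restriction on the number of ions is needed.

\subsection*{A chelator acts as a bounded reduction of the calcium current}

From now on the domain is the half-space. We add a chelator that removes free ions at rate $\kappa>0$, and write $F_\kappa$ and $F_0$ for the probabilities with and without it. With $\lambda=\sqrt{D_0/\kappa}$, define
\begin{equation}\label{eq:theta}
\theta(d)=\frac{e^{-d/\lambda}}{(1+\rho/\lambda)(1+\ve)},\qquad
\ve=\frac{\mu\rho/\lambda}{1+\mu+\rho/\lambda}\le\min\{\mu,\rho/\lambda\},
\end{equation}
and
\begin{equation}\label{eq:eta}
\eta(d)=\frac{M\big(d\sqrt{(b+\kappa)/D_0}\big)}{M\big(d\sqrt{b/D_0}\big)},\qquad
M(x)=\big(3+\sqrt{9+4x^2}\big)^{3/2}\,e^{-\frac12\sqrt{9+4x^2}} .
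\end{equation}
Apart from the factor $1+\ve$, $\theta$ is the ratio of the \emph{areas} of the unbuffered occupancy curves with and without chelator. The factor $\eta$ is a ratio of \emph{peaks} of first-passage densities. Both decrease to zero as $d$ grows; for $\eta$ this follows from $x\,\partial_x\ln M=(3-\sqrt{9+4x^2})/2$. The following theorem is our main result.

\begin{theorem}\label{th:main}
In the half-space model with independent binding, the following hold for every $n\ge1$, every deterministic or random influx $J$, and every $t\ge0$.

(a) For arbitrary fixed and mobile buffers,
\[
F_\kappa(J;t)\ \ge\ F_0\big(\theta(d_+)J;\,t\big).
\]

(b) If all buffers are immobile, then also
\[
F_\kappa(J;t)\ \le\ F_0\big(\eta(d_-)J;\ t+d_-^2/(6D_0)\big).
\]
In this case the release probabilities satisfy $F_0(\theta(d_+)J)\le F_\kappa(J)\le F_0(\eta(d_-)J)$.
\end{theorem}

No parameter of the buffers enters part (a). That part also holds for a reversible chelator with capture rate $\kappa$, because an ion that the chelator releases can only spend additional time on the sensor.

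\subsection*{Bounds on the coupling distance}

The function $x\mapsto F_0(xJ)$ is continuous and strictly increasing (see Methods). There is therefore a unique \emph{matching factor} $\chi\in(0,1]$ with
\begin{equation}\label{eq:chi}
F_0(\chi J)=F_\kappa(J).
\end{equation}
It is the reduction of the unitary current that mimics the chelator. Measuring it requires no knowledge of $n$, of the rates of the sensor, or of the time course of the influx.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, with arbitrary buffers, one has $\chi\ge\theta(d_+)$ and
\begin{equation}\label{eq:fail}
1-F_\kappa(J)\le\big(1-F_0(J)\big)^{\theta(d_+)^n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:dist}
d_++2\rho\ \ge\ \lambda\ln\frac1\chi
\qquad\text{and}\qquad
d_++2\rho\ \ge\ \frac{\lambda}{n}\ln\frac{F_0(J)}{F_\kappa(J)} .
\end{equation}
If the buffers are immobile, then also $\chi\le\eta(d_-)$. If, in addition, all channels are at the same distance $d$, then
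\begin{equation}\label{eq:slope}
\lim_{\kappa\to\infty}\lambda\ln(1/\chi)=d ,
\end{equation}
uniformly in $n$, $J$, $\mu$, $k$ and the release rates of the buffers.
\end{corollary}

The last expression in Eq.~\eqref{eq:dist} is the classical estimate, obtained by combining steady-state attenuation with an $n$-th power law of release. The inequality holds although neither assumption is made.

As an illustration, take the parameters of Ref.~\cite{reva}: $D_0=0.22~\mu{\rm m}^2/{\rm ms}$, $\rho=5$~nm, $\mu=0.076$, and 10~mM EGTA with $\kappa=105~{\rm ms}^{-1}$. Then $\lambda\approx46$~nm and $\ve\approx0.007$. A matching factor of $0.3$ implies that some channel is at least 45~nm from the sensor, whatever the influx and the buffers. If the only other buffer is the fixed one, with $b=400~{\rm ms}^{-1}$, then $0.64\le\chi\le0.99$ for channels at 15~nm, and $0.33\le\chi\le0.89$ for channels at 45~nm.

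\subsection*{Optimality of the bounds}

These intervals are wide. The next theorem shows that they cannot be appreciably narrowed without further information.

\begin{theorem}\label{th:sharp}
In the setting of Theorem~\ref{th:main}, take one channel at distance $d$ and immobile buffers.

(a) For every $n$ and all values of the parameters, $\theta(d)\le\inf_J\chi\le(1+\ve)^2\theta(d)$.

(b) For fixed $d$, $D_0$, $b$ and $\kappa$, the supremum of $\chi$ over $J$, $n$, the radius and rates of the sensor, and the release rates of the buffers equals $\eta(d)$.
\end{theorem}

The lower end is approached by a weak, prolonged influx. The upper end is approached by a weak, instantaneous influx acting on a small and fast sensor with a high threshold.

\subsection*{Saturable and cooperative sensors}

We finally drop the assumption of independent binding. Let $n\ge2$. When $j<n$ ions are bound, let the sensor have the reactivity $\mu_j$, and let each bound ion unbind at rate $k_j$, where
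\[
0<\mu_-\le\mu_j\le\mu_+\quad(0\le j<n),\qquad 0<k_-\le k_j\le k_+\quad(1\le j<n).
\]
The ions now interact through the sensor. As before, $T_n$ is the first time at which $n$ ions are bound.

\begin{theorem}\label{th:sat}
For such a sensor in the half-space, put
\[
C=\frac{\mu_+}{\mu_-}\Big[\frac{k_+}{k_-}(1+\mu_+)-\mu_-\Big],
\]
and evaluate $\theta$ at $\mu=\mu_-$. For arbitrary buffers and any influx, every solution $\chi>0$ of Eq.~\eqref{eq:chi} satisfies $\chi\ge\theta(d_+)/C$. For immobile buffers it also satisfies $\chi\le C\eta(d_-)$. In particular, for immobile buffers and a single coupling distance, Eq.~\eqref{eq:slope} holds uniformly in $J$.
\end{theorem}

The constant equals $1$ for independent binding. It is about $1.3$ when five of twenty identical sites must be filled and $\mu_+=0.076$, a sensor of the excess-site type \cite{dittrich}. For the strongly cooperative five-site sensor of Ref.~\cite{wang} it is about $340$. For that sensor the theorem establishes the limit \eqref{eq:slope}, but gives weak numerical bounds at usual chelator concentrations.

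\section*{Discussion and Conclusion}

Within the first-passage model, the steady-state theory of chelators has a precise status far from the steady state. Up to the factor $1+\ve$, it gives the strongest equivalent reduction of the current that any influx can produce. A strong inhibition is therefore evidence of a distant channel, with no assumption on the waveform, the gating or the linear buffers. A weak inhibition is less informative, since by Theorem~\ref{th:sharp} it can also result from a brief influx and a large capture rate of the fixed buffers. With immobile buffers and a single coupling distance, the relative uncertainty on that distance vanishes as the capture rate of the chelator grows.

We did not find a closed form for the law of $T_n$, and none was needed. Theorem~\ref{th:comp} reduces the comparison of two many-ion systems to a comparison of the occupancy curves of Ref.~\cite{reva}. It can be applied in the same way to other manipulations, such as a change of the action potential waveform.

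Several restrictions remain. The buffers and the chelator do not saturate, there is no resting calcium, and the chelator does not alter channel gating. The factors $\theta$ and $\eta$ refer to the half-space, so they ignore the accumulation of calcium in a closed bouton. The upper bound is proved only for irreversible chelation and immobile buffers. We do not expect the same $\eta$ to hold for mobile buffers, which can carry an ion past the chelator. Fusion is identified with $T_n$; for the rates of Ref.~\cite{wang}, a fully loaded sensor fuses before losing an ion with probability $0.95$. Finally, we do not claim that the constant $C$ is optimal, and reducing it for cooperative sensors would be the most useful next step.

\section*{Methods}

\subsection*{Theoretical model}

(i) {\bf Ions and buffers.} Ions move independently in $\{|\mathbf x|>\rho,\ x_3>0\}$. The plane is reflecting, so only the distance to the origin matters. A free ion diffuses with coefficient $D_0$ and binds to buffer $i$ at rate $k_{0i}$. It then diffuses with coefficient $D_i$, is reflected by the sensor, and becomes free again at rate $k_{i0}$.

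(ii) {\bf Chelator.} A free ion is removed at rate $\kappa$. Superscripts $\kappa$ and $0$ mark single-ion quantities with and without the chelator.

(iii) {\bf Sensor.} A free ion makes \emph{binding attempts} at the rings of a Poisson clock run by its local time on the sensor. The clock is normalized so that accepting every attempt gives the Robin condition $\rho\,\partial_rS=\mu S$ for the survival probability. A bound ion stays for an exponential time of rate $k$, and then restarts free from the surface.

(iv) {\bf Influx.} Ions enter in the free state. A random influx is independent of their motion, so it suffices to prove Theorem~\ref{th:main} for deterministic $J$ and then average.

A tilde denotes the Laplace transform, and $|m|$ is the total mass of a measure or a nonnegative function. Functions vanish at negative times. Let $\psi_d$ be the density of the first binding time from distance $d$, so that $\psi=\psi_0$. Clearly $\psi_d^\kappa\le\psi_d^0$. Let $Q(t)$ be the probability that an ion bound at time $0$ is bound at time $t$. Summing over rebindings gives \cite{reva,gk1}
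\begin{equation}\label{eq:renewal}
P_d=\psi_d*Q,\qquad \tilde Q(p)=\frac1{p+k(1-\tilde\psi(p))}.
\end{equation}

\subsection*{The failure exponent}

The first bindings form a Poisson process of density $a=\sum_cJ_c*\psi_{d_c}$, and $u=a*Q$. This subsection and the next three use no geometry: $a\ge0$ is any integrable function, and $\psi\ge0$ is any function with $|\psi|\le1$. For finite $t$ define
\[
\Lambda_t[a]=-\ln\P\{T_n>t\},
\]
and let $\Lambda_\infty$ be the increasing limit. Three properties are immediate.

\begin{itemize}
\item[(P1)] $\Lambda_t[a]$ depends only on $a$ restricted to $[0,t]$, and $0\le\Lambda_t[a+a_1]-\Lambda_t[a]\le|a_1|$ for $a_1\ge0$. Indeed, extra ions can only advance $T_n$, and there are none with probability $e^{-|a_1|}$. In particular, $\Lambda_t$ is continuous in $L^1$.
\item[(P2)] $\Lambda_{t+s}[a(\cdot-s)]=\Lambda_t[a]$ for $s\ge0$. Hence delaying $a$ does not increase $\Lambda_t$.
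\item[(P3)] Replacing $\psi$ by $\psi'\le\psi$ does not increase $\Lambda_t[a]$. It amounts to discarding an ion during an excursion of duration $s$ with probability $1-\psi'(s)/\psi(s)$.
\end{itemize}

We shall work on a finite grid $t_1<\dots<t_L$ in $[0,t]$. The \emph{trace} of an ion is the set of grid points at which it is bound. A collection $\omega$ of traces is \emph{admissible} if no point belongs to $n$ of them, and $I(\omega)$ is the indicator of admissibility. The numbers of ions with the various nonempty traces $B$ are independent Poisson variables, whose means we denote by $\pi(B)$.

The number of bound ions is right-continuous and piecewise constant. Along the dyadic subdivisions of $[0,t]$, the events $\{I(\omega)=1\}$ therefore decrease to $\{T_n>t\}$. It is thus enough to prove inequalities on each grid.

\subsection*{Smoothing the influx}

That a smoother input causes less congestion is a classical theme of queueing theory \cite{rolski}. To prove it for rebinding ions, we use the Lorentzian polynomials of Br\"and\'en and Huh \cite{bh}, which coincide with the homogeneous completely log-concave polynomials of Ref.~\cite{aov}. The idea of propagating a property of generating polynomials through a particle system is due to Borcea, Br\"and\'en and Liggett \cite{bbl}.

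A homogeneous polynomial of degree $N\ge2$ with nonnegative coefficients is Lorentzian if and only if the following two conditions hold \cite[Theorem 2.25]{bh}.
\begin{itemize}
\item[(L1)] If $\alpha,\beta$ are exponent vectors in its support and $\alpha_i>\beta_i$, then there is an index $l$ with $\alpha_l<\beta_l$ such that $\alpha-e_i+e_l$ is in the support.
\item[(L2)] The Hessian of each partial derivative of order $N-2$ has at most one positive eigenvalue.
\end{itemize}
Linear substitutions with nonnegative coefficients preserve this class \cite[Theorem 2.10]{bh}. Its nonzero members are log-concave on the positive orthant \cite[Theorem 2.30]{bh}, and hence on its closure.

\begin{lemma}\label{lem:convex}
The functional $a\mapsto\Lambda_t[a]$ is convex. Moreover, $\Lambda_t[m*a]\le\Lambda_t[\,|m|\,a]$ for every finite measure $m$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
We first check that deleting all monomials whose degree in one variable $y_j$ exceeds $n-1$ preserves the Lorentzian class. Condition (L1) survives, because the $j$-th coordinate of $\alpha-e_i+e_l$ is at most $\max(\alpha_j,\beta_j)$. Each quadratic in (L2) is either unchanged, or loses its $y_j^2$ term, or loses all terms containing $y_j$, or vanishes. Lowering a diagonal entry of a symmetric matrix, or passing to a principal submatrix, cannot increase the number of positive eigenvalues. So (L2) survives too.

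Now consider $N$ independent ions on a grid. The bound periods are exponential, so an ion bound at $t_j$ forgets its past. The successive indices of its trace thus form an increasing Markov chain. Let $q_{ji}$ be its transition probabilities, where the absorbing index $L+1$ stands for ``no further grid point''. Let $S(i_1,\dots,i_N)$ be the probability of admissibility when the chains start at $i_1,\dots,i_N$, and set
\[
Z_j(y_j,\dots,y_{L+1})=\sum_{i_1,\dots,i_N\ge j}S(i_1,\dots,i_N)\,y_{i_1}\cdots y_{i_N}.
\]
The polynomial $Z_{L+1}=y_{L+1}^N$ is Lorentzian. If more than $n-1$ chains start at $j\le L$, then $S=0$. Otherwise we let each chain at $j$ make one step. Hence $Z_j$ is obtained from $Z_{j+1}$ by substituting $y_i+q_{ji}y_j$ for $y_i$, $i>j$, and then deleting the monomials of degree above $n-1$ in $y_j$. By induction, $Z_1$ is Lorentzian.

Take $N\ge|a|$, and give each ion the first-binding density $a/N$. The law of its first index is a probability vector $y(a)$ that is affine in $a$. The probability of admissibility, $Z_1(y(a))$, is therefore log-concave in $a$. As $N\to\infty$, the number of ions that ever bind converges in total variation to a Poisson variable. Log-concavity passes to this limit and to the limit of fine grids, which proves convexity.

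Finally, $m*a$ is an $L^1$ limit of convex combinations of delayed copies of $|m|a$. The second claim follows from convexity, (P1) and (P2).
\end{proof}

If $a\ne0$, then $x\mapsto\Lambda_\infty[xa]$ is continuous and convex, vanishes at $0$, and is positive for $x>0$. It is therefore strictly increasing. Together with $0<F_\kappa(J)\le F_0(J)$, this justifies the definition \eqref{eq:chi}.

\subsection*{Dependence on the occupancy}

The next lemma is an application of the classical last-exit decomposition.

\begin{lemma}\label{lem:exit}
Fix the bound periods of finitely many ions, and add one ion with kinetics $(k,\psi)$. If the law of its first binding time is changed so that its occupancy probability increases pointwise on $[0,t]$, then $\P\{T_n\le t\}$ does not decrease. Consequently, $a_1*Q\le a_2*Q$ on $[0,t]$ implies $\Lambda_t[a_1]\le\Lambda_t[a_2]$.
\end{lemma}

\begin{proof}
On a grid, we may assume that the fixed traces are admissible. Let $A$ be the set of points that they cover exactly $n-1$ times. The added ion destroys admissibility if and only if its trace meets $A$. Decomposing according to the last point of $A$ in the trace, this has probability $\sum_{s\in A}P(s)\,e_A(s)$. Here $P$ is the occupancy probability, and $e_A(s)\ge0$ is the probability that an ion bound at $s$ is not bound at any later point of $A$. Since $e_A$ does not depend on the law of the first binding, the first claim follows.

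For the second claim, take $N$ ions with first-binding density $a_1/N$. Change their densities to $a_2/N$ one at a time, and let $N\to\infty$.
\end{proof}

\subsection*{Removal of rebinding}

\begin{lemma}\label{lem:cut}
Let $k'\ge k$ and $k'\psi'\le k\psi$, and let $Q'$ and $\Lambda'$ refer to the kinetics $(k',\psi')$. There is a locally finite measure $m\ge\delta_0$ on $[0,\infty)$ such that $Q=m*Q'$ and $\Lambda_t[a]\le\Lambda_t'[m*a]$ for all $a$ and all finite $t$.
\end{lemma}

\begin{proof}
We cut the history of a $(k,\psi)$ ion into pieces. While it is bound, we cut at rate $k'-k$, and a new piece starts at once. We also cut each completed excursion of duration $s$ with probability $1-k'\psi'(s)/(k\psi(s))$, and a new piece then starts at the rebinding. Within a piece, a bound period ends at rate $k'$, and it is followed by an uncut excursion of duration $s$ with density $\psi'(s)$. Given its starting time, each piece is thus a $(k',\psi')$ ion.

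Let $m$ be the mean measure of the starting times of the pieces, for an ion bound at time $0$. The pieces are disjoint in time, so $Q=m*Q'$. Since $Q\le1$ and $Q'(t)\ge e^{-k't}$, the measure $m$ is locally finite. On a grid, the mean number of pieces with trace $B$, summed over all ions, equals the mean $\pi'(B)$ for the primed system with first-binding density $m*a$.

Classify the ions by the partition of their trace into the nonempty traces of their pieces. There are finitely many classes. Splitting off one piece at a time, we pass from $\pi$ to $\pi'$ by finitely many moves of the following kind: for disjoint $B_1,B_2$, decrease $\pi(B_1\cup B_2)$ by some amount, and increase both $\pi(B_1)$ and $\pi(B_2)$ by that amount.

For Poisson variables, $\partial\,\E I/\partial\pi(B)=\E[I(\omega+B)-I(\omega)]$, where $\omega+B$ denotes $\omega$ with one more trace $B$. Disjointness gives $I(\omega+(B_1\cup B_2))=I(\omega+B_1)I(\omega+B_2)$. The derivative of $\E I$ along a move is therefore
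\[
-\E\big[I(\omega)\,(1-I(\omega+B_1))\,(1-I(\omega+B_2))\big]\le0 .
\]
So the probability of admissibility under $\pi'$ is at most that under $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:comp} and of Eq.~\eqref{eq:BD}]
On $[0,t]$ we have $(m*a)*Q'=u\le\nu*u'=(\nu*a')*Q'$. Lemmas~\ref{lem:cut}, \ref{lem:exit} and \ref{lem:convex} give, in this order,
\[
\Lambda_t[a]\le\Lambda'_t[m*a]\le\Lambda'_t[\nu*a']\le\Lambda'_t[a'].
\]
The birth--death chain is the case $k'=k$, $\psi'=0$, so the lower bound in Eq.~\eqref{eq:BD} is (P3). In this case each new piece is preceded by an excursion, whence $m([0,t])\le\sum_{j\ge0}(\int_0^t\psi)^j$. Lemma~\ref{lem:cut}, followed by Lemma~\ref{lem:convex} for the restriction of $m$ to $[0,t]$, gives the upper bound.
\end{proof}

\subsection*{Binding attempts in the presence of buffers}

We return to the half-space, and choose the unit of time so that $D_0=1$ and $\kappa=\lambda^{-2}$. Let $G_d$ be the mean density of attempts made by an ion started free at distance $d$, if every attempt is refused. The attempts form a delayed renewal process, so that
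\begin{equation}\label{eq:G}
\tilde G_d=\frac{\tilde\psi_d}{1-\tilde\psi},\qquad 1+\tilde G_0=\frac1{1-\tilde\psi}.
\end{equation}
Without buffers or chelator, the Robin problem gives $\tilde\psi_d=(\mu\rho/r)\,e^{-d\sqrt p}/(1+\mu+\rho\sqrt p)$, where $r=\rho+d$. In that case we write $g_d$ for $G_d$:
\begin{equation}\label{eq:g}
\tilde g_d(p)=\frac{\mu\rho}{r}\,\frac{e^{-d\sqrt p}}{1+\rho\sqrt p}.
\end{equation}

With buffers, we parametrize the path by the time $f$ spent in the free state. Captures by buffer $i$ form a Poisson process of rate $k_{0i}$ in $f$, and each lasts an exponential time $\tau$ of rate $k_{i0}$. Summing over the captures before $f$, put
\[
t_f=f+\sum\tau,\qquad h_f=f+\sum D_i\tau .
\]
The real time is $t_f$. The position is that of an independent reflected Brownian motion at time $h_f$. The attempts of this Brownian motion have mean density $g_d$, and only those made while the ion is free and not yet chelated count. Hence
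\begin{equation}\label{eq:sub}
G_d^\kappa(t)\,dt=\int_0^\infty df\;e^{-\kappa f}\,\E\big[g_d(h_f);\,t_f\in dt\big],
\qquad |G_0^\kappa|\le|g_0|=\mu ,
\end{equation}
and the same holds for $\kappa=0$. In particular, $1/(1-|\psi|)\le1+\mu$.

The next lemma is the reason why the buffers do not enter $\theta$.

\begin{lemma}\label{lem:buffer}
For arbitrary buffers, there are measures $\hat\sigma_d$ on $[0,\infty)$, increasing with $d\ge0$, such that
\[
G_d^0\le\hat\sigma_d*G_d^\kappa,\qquad |\hat\sigma_d|=e^{d/\lambda}(1+\rho/\lambda).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: no buffers.} The function $\tilde\zeta(p)=\sqrt{p+\kappa}-\sqrt p$ is the transform of $\zeta(s)=(1-e^{-\kappa s})/\sqrt{4\pi s^3}\ge0$. By Eq.~\eqref{eq:g},
\[
\frac{\tilde g_d(p)}{\tilde g_d(p+\kappa)}=e^{d\tilde\zeta(p)}\Big(1+\frac\rho\mu\,\tilde\zeta(p)\,\tilde g_0(p)\Big).
\]
Expanding the exponential shows that this is the transform of a positive measure $\sigma_d$ that increases with $d$. Its mass, the value at $p=0$, is $e^{d/\lambda}(1+\rho/\lambda)$. For almost every $f$,
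\begin{equation}\label{eq:factor}
g_d(f)=\int_{[0,f)}\sigma_d(ds)\,e^{-\kappa(f-s)}g_d(f-s).
\end{equation}

\emph{Step 2: the shape of $g_d$.} Let $\ell_x(h)=x(4\pi h^3)^{-1/2}e^{-x^2/4h}$, whose transform is $e^{-x\sqrt p}$. Equation~\eqref{eq:g} gives $g_d=(\mu\rho/r)\int_0^\infty e^{-v}\ell_{d+\rho v}\,dv$. Substituting $(d+\rho v)^2=d^2+4hs$, we obtain
\[
g_d(h)=e^{-d^2/4h}\,W(h),\qquad
W(h)=\frac{\mu}{r\sqrt{\pi h}}\int_0^\infty\exp\Big(-s-\frac{\sqrt{d^2+4hs}-d}{\rho}\Big)ds .
\]
The prefactor and the integrand are log-convex in $h$. Therefore $\ln W$ is \emph{convex in $h$}.

Next put $h=e^y$ and $s=e^z$. The integrand, including the Jacobian, becomes
\[
\exp\big(z-e^z-(\sqrt{d^2+4e^{y+z}}-d)/\rho\big),
\]
which is jointly log-concave in $(y,z)$. Marginals of log-concave functions are log-concave \cite{prekopa}. Therefore $\ln W$ is \emph{concave in $\ln h$}.

\emph{Step 3: rearranging the captures.} Fix $f>0$. Let $\mathcal H_f$ record the unordered list of types and durations of the captures before $f$. It determines $t_f$ and $H=h_f\ge f$. We claim that, for $0<x\le1$,
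\begin{equation}\label{eq:key}
\E\big[g_d(h_{xf})\,\big|\,\mathcal H_f\big]\ \ge\ g_d(H)\,\frac{g_d(xf)}{g_d(f)} .
\end{equation}
All expectations in this step are conditional on $\mathcal H_f$. The instants of capture are then independent and uniform on $[0,f]$. Thus $Y=h_{xf}$ lies in $[xf,\ xf+H-f]$ and has mean $xH$. Bounding the convex function $1/Y$ by its chord, and using $xf+H-f\ge xH$, we get
\[
\E\,\frac1Y\le\frac{1-x}{xf}+\frac{x}{xf+H-f}\le\frac1{xf}-\frac1f+\frac1H .
\]
The convexity of $\ln W$ in $h$, and then its concavity in $\ln h$, give
\[
\E\ln W(Y)-\ln W(H)\ge\ln W(xH)-\ln W(H)\ge\ln W(xf)-\ln W(f).
\]
Together these two estimates yield $\E\ln g_d(Y)-\ln g_d(H)\ge\ln g_d(xf)-\ln g_d(f)$. Jensen's inequality gives Eq.~\eqref{eq:key}.

\emph{Step 4: conclusion.} Multiply Eq.~\eqref{eq:factor} by $g_d(h_f)/g_d(f)$ and apply Eq.~\eqref{eq:key} with $xf=f-s$:
\[
g_d(h_f)\le\int_{[0,f)}\sigma_d(ds)\,e^{-\kappa(f-s)}\,\E\big[g_d(h_{f-s})\,\big|\,\mathcal H_f\big].
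\]
Multiply by the indicator of $t_f\in dt$, which is $\mathcal H_f$-measurable, take expectations, and integrate over $f$. The increment $t_f-t_{f-s}$ is independent of $(h_{f-s},t_{f-s})$ and has the law of $t_s$. By Eq.~\eqref{eq:sub}, the lemma follows with $\hat\sigma_d=\int\sigma_d(ds)\,\P\{t_s\in\cdot\}$.
\end{proof}

\subsection*{Lower bound on release}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $V=Q-\psi*Q$. Equations~\eqref{eq:renewal} and \eqref{eq:G} give
\begin{equation}\label{eq:V}
P_d=G_d*V,\qquad k\tilde V=1-p\tilde Q .
\end{equation}
Thus $kV=-\partial_tQ$, and $V\ge0$ because $Q$ is nonincreasing (Section I of the Supplementary Information, SI).

Since $\psi^\kappa\le\psi^0$, Lemma~\ref{lem:cut} provides $m\ge\delta_0$ with $Q^0=m*Q^\kappa$. By Eq.~\eqref{eq:V}, $k\tilde V^0=\tilde m\,k\tilde V^\kappa-(\tilde m-1)$, so that $V^0\le m*V^\kappa$. To bound the mass of $m$, put $\gamma=|G_0^0|\le\mu$ and use Lemma~\ref{lem:buffer} with $d=0$:
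\begin{equation}\label{eq:mass}
|m|=\frac{|Q^0|}{|Q^\kappa|}=\frac{1+|G_0^0|}{1+|G_0^\kappa|}
\le\frac{1+\gamma}{1+\gamma/(1+\rho/\lambda)}
=1+\frac{\gamma\rho/\lambda}{1+\gamma+\rho/\lambda}\le1+\ve .
\end{equation}
For every $d\le d_+$, Lemma~\ref{lem:buffer} now gives
\[
P_d^0=G_d^0*V^0\le G_d^0*m*V^\kappa\le\hat\sigma_{d_+}*m*P_d^\kappa .
\]
The measure $\hat\sigma_{d_+}*m$ is the same for all channels, and its mass is at most $1/\theta(d_+)$. Let $\nu$ be its normalization. Summing over the channels gives $\theta(d_+)\,u^0\le\nu*u^\kappa$. Apply Theorem~\ref{th:comp}, taking as the unprimed system the one without chelator and with influx $\theta(d_+)J$.
\end{proof}

\subsection*{Upper bound on release}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
With immobile buffers, an ion first touches the sensor in the free state. Counting the captures before that moment gives $\psi_d^\kappa=(\rho/r)\,K_d^\kappa*\psi^\kappa$, where
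\begin{equation}\label{eq:K}
K_d^\kappa=\sum_{j\ge0}\Big[\ell_d(f)\,e^{-(b+\kappa)f}\,\frac{(bf)^j}{j!}\Big]*\phi^{*j},
\qquad \phi(t)=\sum_i\frac{k_{0i}}b\,k_{i0}e^{-k_{i0}t}.
\end{equation}
The bracket is a function of $f$, and only the term $j=0$ is present if $b=0$. The transform is
\begin{equation}\label{eq:z}
\tilde K_d^\kappa(p)=e^{-dz(p)},\qquad z(p)=\sqrt{p+\kappa+b(1-\tilde\phi(p))}\,,
\end{equation}
so that $K^\kappa_{d_1+d_2}=K^\kappa_{d_1}*K^\kappa_{d_2}$.

Take $d=d_-$. Let $f_1<f_0\le d^2/6$ be the maximizers of $\ell_d(f)e^{-(b+\kappa)f}$ and of $\ell_d(f)e^{-bf}$, respectively, and let $s=f_0-f_1$. The maximizer of $\ell_d(f)e^{-\beta f}$ satisfies $d^2/f=3+\sqrt{9+4\beta d^2}$. Substituting shows that the ratio of the two maxima is $\eta=\eta(d)$. We claim that
\begin{equation}\label{eq:peak}
\ell_d(f)\,e^{-(b+\kappa)f}\le\eta\,\ell_d(f+s)\,e^{-b(f+s)}\qquad(f>0).
\end{equation}
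Let $\Delta(f)$ be the logarithm of the right side divided by the left side. Both $\Delta$ and its derivative vanish at $f_1$, and
\[
\partial_f\Delta(f)=\kappa+\int_f^{f+s}\xi(v)\,dv,\qquad
\xi(v)=\partial_v^2\ln\ell_d(v)=\frac3{2v^2}-\frac{d^2}{2v^3}.
\]
The function $\xi$ is negative and increasing on $(0,d^2/3)$, and nonnegative afterwards. For $v\le d^2/6$, the difference $\xi(v+y)-\xi(v)$ therefore has the sign of $y$. Hence
\[
\partial_f\Delta(f_1+y)=\int_{f_1}^{f_0}\big[\xi(v+y)-\xi(v)\big]dv
\]
has the sign of $y$. So $\Delta\ge0$, which is Eq.~\eqref{eq:peak}.

Since $f^j\le(f+s)^j$, Eqs.~\eqref{eq:K} and \eqref{eq:peak} give $K_d^\kappa(\cdot-s)\le\eta K_d^0$. Convolve this with the inequality $K^\kappa_{d_c-d}*\psi^\kappa\le K^0_{d_c-d}*\psi^0$, where $K_0=\delta_0$, and with $J_c$. Summing over the channels with the weights $\rho/(\rho+d_c)$ gives $a^\kappa(\cdot-s)\le\eta a^0$. By (P3), (P2) and (P1),
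\[
\Lambda_t^\kappa[a^\kappa]\le\Lambda_t^0[a^\kappa]=\Lambda^0_{t+s}[a^\kappa(\cdot-s)]\le\Lambda^0_{t+s}[\eta a^0].
\]
As $s\le d_-^2/6$, this proves the claim.
\end{proof}

Corollary~\ref{cor} and Theorems~\ref{th:sharp} and \ref{th:sat} are proved in Sections II--IV of the SI.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}

\noindent{\Large\bf Supplementary Information}

\section{Monotonicity of the return probability}

We show that $Q$ is nonincreasing for arbitrary buffers and $\kappa\ge0$. For unbuffered diffusion in a bounded domain, this was noted in Ref.~\cite{gk1}.

A Stieltjes function has the form $c_0/p+c_1+\int(p+z)^{-1}\varrho(dz)$, with $c_0,c_1\ge0$ and a positive measure $\varrho$ on $(0,\infty)$. A complete Bernstein function is $p$ times a Stieltjes function. Both classes are convex cones, closed under finite pointwise limits. A nonzero function belongs to one class if and only if its reciprocal belongs to the other \cite[Chapters 2, 6 and 7]{ssv}.

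Equation~\eqref{eq:g} gives $g_0(h)=\frac\mu\pi\int_0^\infty e^{-zh}\frac{\rho\sqrt z}{1+\rho^2z}\,dz$. Inserting this into Eq.~\eqref{eq:sub} and averaging over the captures, we find
\[
\tilde G_0^\kappa(p)=\frac\mu\pi\int_0^\infty\frac{\rho\sqrt z}{1+\rho^2z}
\Big(\kappa+p+z+\sum_ik_{0i}\frac{p+D_iz}{p+D_iz+k_{i0}}\Big)^{-1}dz .
\]
The expression in parentheses is a complete Bernstein function of $p$, so $\tilde G_0^\kappa$ is a Stieltjes function. Then $1/\tilde Q=p+k/(1+\tilde G_0^\kappa)$ is a complete Bernstein function, and $\tilde Q$ is a Stieltjes function that vanishes at infinity. Hence $Q$ is a positive mixture of nonincreasing exponentials. By Eq.~\eqref{eq:V},
\begin{equation}\label{eq:Qmon}
\psi*Q\le Q .
\end{equation}

\section{Apparent cooperativity and the coupling distance}

The failure exponent cannot vary more steeply than the $n$-th power of the influx. The proof reveals the ions in a random order, a device familiar from entropy arguments in combinatorics \cite{radha}.

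\begin{lemma}\label{lem:hill}
For $0<x\le1$, one has $\Lambda_t[xa]\ge x^n\Lambda_t[a]$.
\end{lemma}

\begin{proof}
On a grid, let $\omega_x$ be the collection built by adding each trace $B$ at rate $\pi(B)$ as the parameter $x$ increases from $0$. Put $\Lambda(x)=-\ln\E I(\omega_x)$. Let $\beta(\omega)$ be the sum of $\pi(B)$ over all $B$ that contain a point covered at least $n-1$ times by $\omega$. This is the rate at which admissibility is lost. Therefore
\[
\partial_x\Lambda(x)=\E[\beta(\omega_x)\mid I(\omega_x)=1],
\]
and $I(\omega_x)\exp\int_0^x\beta(\omega_y)\,dy$ is a martingale of mean one. Jensen's inequality, conditionally on admissibility, gives
\[
\Lambda(x)\ge\int_0^x\E[\beta(\omega_y)\mid I(\omega_x)=1]\,dy .
\]
Given $\omega_x$, each of its traces belongs to $\omega_y$ independently with probability $y/x$. Each $B$ counted in $\beta(\omega_x)$ is witnessed by some $n-1$ traces, so $\E[\beta(\omega_y)\mid\omega_x]\ge(y/x)^{n-1}\beta(\omega_x)$. Hence $\Lambda(x)\ge(x/n)\,\partial_x\Lambda(x)$, which means that $\Lambda(x)/x^n$ is nonincreasing.
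\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The bounds on $\chi$ follow from Theorem~\ref{th:main} as $t\to\infty$, because $F_0(xJ)$ is strictly increasing in $x$. Write $\theta=\theta(d_+)$, and let $\E$ denote the average over the influx. Theorem~\ref{th:main}(a), Lemma~\ref{lem:hill} and Jensen's inequality give
\[
1-F_\kappa(J)\le\E\,e^{-\Lambda^0_\infty[\theta a^0]}\le\E\,e^{-\theta^n\Lambda^0_\infty[a^0]}\le\big(\E\,e^{-\Lambda^0_\infty[a^0]}\big)^{\theta^n},
\]
which is Eq.~\eqref{eq:fail}. By Bernoulli's inequality, $F_\kappa(J)\ge\theta^nF_0(J)$. Since $\theta\ge e^{-d_+/\lambda}(1+\rho/\lambda)^{-2}\ge e^{-(d_++2\rho)/\lambda}$, Eq.~\eqref{eq:dist} follows. For immobile buffers and a single distance,
\[
\lambda\ln\frac1{\eta(d)}\le\lambda\ln\frac1\chi\le d+2\lambda\ln(1+\rho/\lambda).
\]
Both bounds tend to $d$ as $\kappa\to\infty$, and they involve only $d$, $\rho$, $D_0$, $b$ and $\kappa$.
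\end{proof}

\section{Extremal influxes}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We first compute release at weak influx, by the renewal argument of Ref.~\cite{gk1}. Take exactly $n$ ions, each with first-binding density $a/|a|$. The mean total time during which all of them are bound is $\int(u/|a|)^n$. By the Markov property at $T_n$, it also equals $\P\{T_n<\infty\}\int Q^n$. These integrals are finite, because $Q\le1$ and $|Q|\le(1+\mu)/k$. For deterministic $J$ it follows that
\[
F(xJ)=\frac{x^n}{n!}\,\frac{\|u\|_n^n}{\|Q\|_n^n}+O(x^{n+1})\qquad(x\to0),
\]
where $\|\cdot\|_n$ is the $L^n$ norm. As $x\to0$, the matching factor for the influx $xJ$ therefore tends to
\begin{equation}\label{eq:weak}
\frac{\|u^\kappa\|_n}{\|u^0\|_n}\;\frac{\|Q^0\|_n}{\|Q^\kappa\|_n}.
\end{equation}

(a) Let $J$ have unit density on $[0,T]$. Then $u\le|P_d|$ and $|u|=T|P_d|$, while $u(t)=\int_0^tP_d$ for $t\le T$. Hence $\|u\|_n^n/T\to|P_d|^n$ as $T\to\infty$. For immobile buffers $h_f=f$, so Eqs.~\eqref{eq:sub} and \eqref{eq:V} give $|P_d^\kappa|=\tilde g_d(\kappa)/k$. The first ratio in Eq.~\eqref{eq:weak} thus tends to $\tilde g_d(\kappa)/\tilde g_d(0)=(1+\ve)\theta(d)$. The second ratio is at most $1+\ve$, by $Q^0=m*Q^\kappa$, Young's inequality and Eq.~\eqref{eq:mass}. Together with Corollary~\ref{cor}, this proves (a).

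(b) Let $J=\delta_0$, so that $u=P_d$. As $n\to\infty$, Eq.~\eqref{eq:weak} tends to $\max P_d^\kappa/\max P_d^0$, since $\max Q=1$. Now $P_d^\kappa=(\rho/r)K_d^\kappa*(\psi^\kappa*Q^\kappa)$. With $z=z(p)$ from Eq.~\eqref{eq:z}, Eq.~\eqref{eq:sub} gives $\tilde G_0^\kappa=\mu/(1+\rho z)$, whence
\[
\frac k\mu\,\tilde\psi^\kappa\tilde Q^\kappa=\frac{k}{(1+\mu+\rho z)\,p+k(1+\rho z)} .
\]
This tends to $1$ for every $p\ge0$ as $\rho\to0$ and $k\to\infty$ at fixed $\mu$. So $(k/\mu)\,\psi^\kappa*Q^\kappa$ is an approximate identity, and the same holds for $\kappa=0$. The functions $K_d^\kappa$ and $K_d^0$ are bounded and uniformly continuous, and they do not depend on the sensor. The ratio of maxima therefore tends to $\max K_d^\kappa/\max K_d^0$.

Finally, the terms $j\ge1$ in Eq.~\eqref{eq:K} sum to at most $\sup\phi\le\max_ik_{i0}$. As all $k_{i0}\to0$, the ratio tends to that of the maxima of the terms $j=0$, which is $\eta(d)$. Thus $\sup\chi\ge\eta(d)$, and Corollary~\ref{cor} gives the opposite inequality.
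\end{proof}

\section{Sensors with state-dependent rates}

\begin{proof}[Proof of Theorem~\ref{th:sat}]
Let $F^+$ and $F^-$ refer to independently binding sensors with parameters $(\mu_+,k_-)$ and $(\mu_-,k_+)$, respectively. We show that, with or without the chelator and for every influx,
\begin{equation}\label{eq:sandwich}
F^-(J;t)\le F(J;t)\le F^+(J;t)\le F^-(CJ;t).
\end{equation}
It is enough to consider deterministic $J$.

\emph{The first two inequalities.} Generate binding attempts with reactivity $\mu_+$, and unbinding attempts at rate $k_+$ for each bound ion. For the true sensor in state $j$, the ion concerned is bound just after a binding attempt with probability $\mu_j/\mu_+$, and just after an unbinding attempt with probability $1-k_j/k_+$. Otherwise it is free on the surface. These probabilities lie between the corresponding ones for the sensors $-$ and $+$.

Consider the hybrid sensor that follows the true rule for the first $l$ attempts, and the rule of the sensor $+$ afterwards. Hybrids $l$ and $l+1$ differ only in the decision at attempt $l+1$. Suppose that this attempt occurs before $t$ and that fusion has not yet occurred. From then on the ions are independent, and the future of the other ions does not depend on the decision. The ion concerned has the occupancy probability $Q$ if it is left bound, and $\psi*Q$ if it is left free. By Eq.~\eqref{eq:Qmon} and Lemma~\ref{lem:exit}, leaving it bound gives at least as large a probability of fusion by time $t$.

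This probability is therefore nonincreasing in $l$. It equals $F^+(J;t)$ for $l=0$. It tends to $F(J;t)$ as $l\to\infty$, because almost surely there are finitely many attempts before $t$. Hence $F\le F^+$. The same argument with the sensor $-$ gives $F^-\le F$.

\emph{The third inequality.} Let $q=\mu_-/\mu_+$. The sensor $-$ accepts the first attempt with probability $q$, so $\psi^-\ge q\psi^+$ and $a^-\ge qa^+$. Apply Lemma~\ref{lem:cut} to the kinetics $(k_-,\psi^+)$, with
\[
k'=k_+,\qquad \psi'=q\,(k_-/k_+)\,\psi^+\le\psi^- .
\]
Put $\gamma=|\psi^+|/(1-|\psi^+|)$, which is at most $\mu_+$ by Eqs.~\eqref{eq:G} and \eqref{eq:sub}. The measure $m$ has the mass
\[
|m|=\frac{k_+(1-|\psi'|)}{k_-(1-|\psi^+|)}=\frac{k_+}{k_-}(1+\gamma)-q\gamma\le qC .
\]
By Lemmas~\ref{lem:cut} and \ref{lem:convex}, (P1) and (P3),
\[
\Lambda^+_t[a^+]\le\Lambda'_t[m*a^+]\le\Lambda'_t[qCa^+]\le\Lambda^-_t[Ca^-].
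\]
This proves Eq.~\eqref{eq:sandwich}.

\emph{Conclusion.} Let $\chi$ solve Eq.~\eqref{eq:chi}, and write $\theta=\theta(d_+)$ and $\eta=\eta(d_-)$. Theorem~\ref{th:main}(a) for the sensor $-$ and Eq.~\eqref{eq:sandwich} give
\[
F_0^-(\theta J)\le F_\kappa^-(J)\le F_\kappa(J)=F_0(\chi J)\le F_0^-(C\chi J).
\]
For immobile buffers, Theorem~\ref{th:main}(b) for the sensor $+$ gives
\[
F_0^-(\chi J)\le F_0(\chi J)=F_\kappa(J)\le F_\kappa^+(J)\le F_0^+(\eta J)\le F_0^-(C\eta J).
\]
Since $F_0^-(xJ)$ is strictly increasing in $x$, we obtain $\theta\le C\chi$ and, for immobile buffers, $\chi\le C\eta$. Equation~\eqref{eq:slope} follows as in Section II, because $\lambda\ln C\to0$.
\end{proof}

\end{document}
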